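# How Nonconvex Can a Locally Nonconvex Target Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For potentials that are $m$-strongly convex outside a ball of radius $R$, Ma, Chatterji, Cheng, Flammarion, Bartlett and Jordan bound the running time of the underdamped Langevin algorithm by roughly $e^{32L_GR^2}\sqrt{d/\epsilon}$. They assume an $L_G$-Lipschitz gradient and a Hessian that is $L_H$-Lipschitz in the Frobenius norm. We show that these assumptions force strong convexity everywhere once $d\ge 64(L_HR/m)^4$. In every dimension, the exponent can be lowered to a multiple of
$$\Lambda=\min\Big\{L_GR^2,\ \frac{L_HR^3}{\sqrt d},\ \frac{L_H^2R^4}{md}\Big\}.$$
When the class is nonconvex and the ball can carry the mass, we prove two matching lower bounds. First, every frozen-gradient discretization of an isotropic constant-coefficient Langevin dynamics needs $e^{\Omega(\Lambda)}\sqrt{d/\epsilon}$ steps, with any number of momenta. Second, for $mR^2\le d$, the query complexity over all algorithms is $(1+\Lambda/d)^{\Theta(d)}$ up to polynomial factors. In the hardest dimension this is $\exp\Theta(\min\{L_G,L_H^{2/3}\}R^2)$.

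## 1 Introduction

Multimodal distributions are a main reason to use Markov chain Monte Carlo (MCMC), and they are where its guarantees are weakest. A standard model confines the nonconvexity of the potential to a region of radius $R$. For an $L_G$-smooth potential of this kind, Langevin algorithms converge in time polynomial in the dimension $d$ and exponential in $L_GR^2$ [2, 3, 4]. Ma et al. [1] interpreted the underdamped Langevin algorithm as an accelerated method for the Kullback-Leibler (KL) divergence. For such targets they obtained a running time of order $e^{32L_GR^2}\sqrt{d/\epsilon}$, omitting logarithms and polynomial factors in the other parameters. They pointed to the lack of lower bounds and proposed studying dynamics with more general diffusion and curl matrices.

Much has been learned since. Square-root acceleration holds in continuous time for convex potentials [5, 6], and no algorithm achieves it under a log-Sobolev inequality alone [7]. The discretization analysis has been refined [8], and Gaussian targets give lower bounds for particular schemes [9]. For smooth potentials that are strongly convex outside a ball, Chak [10] showed that sampling has polynomial cost if $R\le c\sqrt d$ and exponential cost if $R\ge C\sqrt d$. He and Zhang [11], extending [12], showed that smooth targets with second moment $M$ have query complexity $(L_GM/d)^{\Theta(d)}$ at constant accuracy.

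These results do not determine the complexity of the class treated in [1], which also requires the Hessian to be $L_H$-Lipschitz in the *Frobenius* norm. In [1] and in later work such as [13], this condition serves to control discretization error. We ask what it does to the nonconvexity itself, and how far the bound of [1] can then be improved.

We find that it makes the potential nearly convex. Along any line, the slope of the potential can drop by at most $2L_HR^2/\sqrt d$. Barriers therefore shrink as the dimension grows, and beyond $d\asymp(L_HR/m)^4$ the class contains only strongly convex functions (Theorem 1). This replaces the exponent in [1] by $O(\Lambda)$. Within the isotropic constant-coefficient part of the family proposed there, discretized as in [1], neither this exponent nor the factor $\sqrt{d/\epsilon}$ can be improved in order (Theorem 2).

For unrestricted algorithms the answer depends on the dimension (Theorem 3). If $\Lambda\le d$, no method is more than polynomially faster than the Langevin algorithm. If $\Lambda\gg d$, a superpolynomial speedup is possible, and $L_H^{2/3}$ then acts as a smoothness constant.

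## 2 Preliminaries

This section fixes the class of targets and the two notions of cost that we study. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Problem setting

Let $\mathbf p^*\propto e^{-U}$ on $\mathbb R^d$. Fix $0<m\le L_G$ and $L_H,R>0$. Write $\mathbb B(z,t)$ for the closed ball, $\Omega=\mathbb R^d\setminus\mathbb B(0,R)$, and $W(\theta)=U(\theta)-\frac m2\|\theta\|^2$. Let $\mathcal U$ be the set of $U\in C^2(\mathbb R^d)$ with the following properties. It is the locally nonconvex class of [1, Appendix A].

**A1** If $\theta=\sum_i\alpha_i\theta_i$ is a convex combination with $\theta,\theta_i\in\Omega$, then $W(\theta)\le\sum_i\alpha_iW(\theta_i)$. In particular, $\nabla^2W\succeq0$ on the closure of $\Omega$.

**A2** For all $\theta,\vartheta$,
$$\|\nabla U(\theta)-\nabla U(\vartheta)\|\le L_G\|\theta-\vartheta\|,\qquad \|\nabla^2U(\theta)-\nabla^2U(\vartheta)\|_F\le L_H\|\theta-\vartheta\|.$$

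**A3** $U(0)=0$ and $\nabla U(0)=0$.

Our bounds involve the quantities
$$\kappa=\frac{L_G}m,\qquad \lambda=\frac{L_HR^2}{\sqrt d},\qquad \Lambda=\min\Big\{L_GR^2,\lambda R,\frac{\lambda^2}m\Big\},\qquad d_*=\min\{L_G,L_H^{2/3}\}R^2 .$$
Most of the lower bounds assume that, for a large universal constant $C_0$,
$$L_G\ge C_0\max\{m,d/R^2\},\qquad L_HR\ge C_0\,m\,d^{1/4},\qquad \Lambda\ge C_0. \tag{H}$$
The first condition leaves room to perturb a quadratic and lets the ball carry the mass, so we are on the hard side of the dichotomy in [10]. The second is needed, up to the constant, for $\mathcal U$ to contain a nonconvex function (Theorem 1). The third only excludes the case in which $e^\Lambda$ is bounded.

The log-Sobolev constant $\rho$ of $\mathbf p^*$ is the largest number such that $\mathrm{Ent}_{\mathbf p^*}(f^2)\le\frac2\rho\mathbb E_{\mathbf p^*}\|\nabla f\|^2$ for all $f$. By the Bakry–Émery and Holley–Stroock theorems [14], if $V$ is $\mu$-strongly convex, then
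$$\rho\ge\mu\exp\big(\inf(U-V)-\sup(U-V)\big). \tag{1}$$

### 2.2 Langevin methods and query complexity

We combine the dynamics of [15] and [1, Section 5] with the discretization of [1]. Fix $p\ge0$, a step size $h>0$, and $(1+p)\times(1+p)$ matrices $D\succeq0$ and $Q=-Q^{\mathrm T}$ such that $G=D+Q$ is invertible. These act blockwise on $x=(\theta,r)\in\mathbb R^d\times(\mathbb R^d)^p$. The associated *Langevin method* is
$$\mathrm dx_\tau=-G\begin{pmatrix}\nabla U(\theta_{kh})\\ r_\tau\end{pmatrix}\mathrm d\tau+\sqrt{2D}\,\mathrm dB_\tau,\qquad \tau\in[kh,(k+1)h]. \tag{2}$$
It starts from independent $\theta_0\sim\mathcal N(0,\mathrm I/L_G)$ and $r_0\sim\mathcal N(0,\sigma^2\mathrm I)$, where $\sigma^2\in[1,2]$. All choices may depend on $d,m,L_G,L_H,R$ and $\epsilon$.

The overdamped algorithm is the case $p=0$. After its momentum is rescaled, Algorithm 1 of [1] is the case
$$p=1,\qquad D=\begin{pmatrix}0&0\\0&\gamma\xi\end{pmatrix},\qquad Q=\sqrt\xi\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \sigma^2=2.$$
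A method *converges to accuracy $\epsilon$ in $K$ steps* if $\mathrm{KL}(\mathrm{law}(\theta_{kh})\|\mathbf p^*)\le\epsilon$ for all $k\ge K$ and all $U\in\mathcal U$.

The *query complexity* $N$ is the least number of adaptive evaluations of $(U,\nabla U)$ with which a randomized algorithm samples within total variation distance $1/4$ of $\mathbf p^*$, for every $U\in\mathcal U$. By Pinsker's inequality, KL divergence $1/8$ suffices for this.

Replacing $U(\theta)$ by $U(R\theta)$ preserves $\kappa,\Lambda,d_*,N$, condition (H) and the family (2). From Section 3.3 on, all proofs take $R=1$.

## 3 Local Nonconvexity in High Dimension

We first show that every $U\in\mathcal U$ is close to convex. We then construct potentials that show the estimates are sharp.

### 3.1 Averaging over the unused directions

For $f\in C^2(\mathbb R^n)$, the divergence theorem gives
$$\operatorname*{avg}_{\|z\|=t}f(\theta+z)-f(\theta)=\frac1n\int_0^t v\operatorname*{avg}_{\|z\|\le v}\Delta f(\theta+z)\,\mathrm dv. \tag{3}$$
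Under A2, a Laplacian in $n$ variables is $\sqrt nL_H$-Lipschitz. The factor $1/n$ in (3) therefore leaves a gain of $1/\sqrt n$.

**Proposition 1.** For $U\in\mathcal U$ and all $\theta,\vartheta\in\mathbb R^d$,
$$\langle\nabla W(\vartheta)-\nabla W(\theta),\vartheta-\theta\rangle\ge-2\lambda\|\vartheta-\theta\|, \tag{4}$$
$$W(\vartheta)\ge W(\theta)+\langle\nabla W(\theta),\vartheta-\theta\rangle-2\lambda\|\vartheta-\theta\|. \tag{5}$$

**Proof.** Let $d\ge3$, and choose a subspace $E$ of dimension $n=d-2$ orthogonal to $\theta$ and $\vartheta$. Let $\overline W(y)$ be the average of $W(y+z)$ over $z\in E$ with $\|z\|=R$. For $y\in E^\perp$, all these points have norm at least $R$. Hence $\overline W$ is convex on $E^\perp$.

Apply (3) in the variables of $E$. It shows that $\overline W-W$ is Lipschitz with constant $\frac{R^2}{2n}\sqrt nL_H\le\lambda$. Since $\theta,\vartheta\in E^\perp$, this gives (4).

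Now let $d\le2$. Any line meets the ball in a chord of length at most $2R$, or not at all. The second derivative of $W$ along the line is nonnegative off the chord. On the chord it is at least $-L_H$ times the distance to the nearer endpoint. Its negative part thus has integral at most $L_HR^2\le2\lambda$, which again gives (4).

Integrating (4) along the segment gives (5). ∎

### 3.2 Curvature and the log-Sobolev constant

**Theorem 1.** Every $U\in\mathcal U$ satisfies
$$\nabla^2U\succeq\big(m-\sqrt2\,L_HR\,d^{-1/4}\big)\mathrm I\quad\text{on }\mathbb R^d,\qquad\text{and}\qquad \rho\ge\frac m2e^{-9\Lambda}.$$
In particular, $U$ is $m/2$-strongly convex if $d\ge64(L_HR/m)^4$. Conversely, under (H), the class $\mathcal U$ contains a nonconvex potential with $\rho\le C(m+R^{-2})e^{-c\Lambda}$.

To prove the curvature bound, suppose that $\langle e,\nabla^2W(\theta)e\rangle=-\mu<0$ for a unit vector $e$. With $t=\mu/L_H$, Assumption A2 gives
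$$\langle\nabla W(\theta+te)-\nabla W(\theta-te),e\rangle\le-2\mu t+L_Ht^2=-\mu^2/L_H.$$
By (4), $\mu^2\le2\lambda L_H$, which is the claim.

The bound on $\rho$ follows from (1) and the next lemma, proved in Appendix A. Comparison with a strongly convex potential is also the route taken in [2], and in [16] for Lipschitz perturbations. The new input is Proposition 1.

**Lemma 2.** For each $U\in\mathcal U$ there is an $m/2$-strongly convex $V$ with $\sup(U-V)-\inf(U-V)\le9\Lambda$.

### 3.3 An extremal family

Assume (H) and $R=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\psi(t)=1-\chi(t/2)$. For a small universal $\delta$, chosen before $C_0$, set
$$a=\max\{m,\delta\Lambda\},\qquad s=\delta\sqrt\Lambda,\qquad \ell=s/\sqrt a\le\sqrt\delta .$$
Both $a$ and $s$ exceed any given constant when $C_0$ is large.

Choose an integer $1\le d'\le\min\{d,a/100\}$ and write $\theta=(\theta',\theta'')\in\mathbb R^{d'}\times\mathbb R^{d-d'}$. For a unit vector $u\in\mathbb R^{d'}\times\{0\}$, define
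$$U_0(\theta)=\frac a2\|\theta'\|^2+\frac{L_G}4\|\theta''\|^2,\qquad U_u(\theta)=U_0(\theta)-5s^2\,\psi\Big(\frac{\langle u,\theta\rangle}\ell\Big)\chi(\|\theta\|^2). \tag{6}$$
The two potentials agree, together with all derivatives, outside the cap
$$\Gamma_u=\{\theta:\langle u,\theta\rangle>\ell,\ \|\theta\|<1\}.$$
Mass is also hidden in caps in [7]. Here the stiff coordinates $\theta''$ keep the mass inside the ball, and the slope $s^2/\ell$ is matched to Proposition 1.

**Lemma 3.** We have $U_0,U_u\in\mathcal U$, and the target $\mathbf p_u^*\propto e^{-U_u}$ satisfies $\mathbf p^*_u(\Gamma_u)\ge0.9$.

The verification is in Appendix B. We can now finish the proof of Theorem 1. The potential $U_u$ is nonconvex, since $U_u(0)=0$, $U_u(\ell u)>0$ and $U_u(2\ell u)<0$.

Let $f=\min\{1,(2-2\langle u,\theta\rangle/\ell)_+\}$. Its support has $\mathbf p_u^*$-mass at most $0.1$, so $\mathrm{Ent}(f^2)\ge\mathbb Ef^2$ by Jensen's inequality. On this support $U_u=U_0$, and under $\mathbf p_0^*\propto e^{-U_0}$ the variable $\sqrt a\langle u,\theta\rangle$ is standard normal. Therefore
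$$\rho\le\frac{2\,\mathbb E\|\nabla f\|^2}{\mathbb Ef^2}\le16\,\ell^{-2}e^{-s^2/8}\le C(m+1)e^{-c\Lambda}.\qquad∎$$

## 4 A Lower Bound for Langevin Methods

On $\mathcal U$, Theorem 1 of [1] gives convergence of the underdamped algorithm in
$$\mathcal O\Big(\frac{\max\{L_G^{3/2},L_H\}}{\min\{\rho,1\}^{2}}\sqrt{\frac d\epsilon}\,\ln\frac d\epsilon\Big)$$
steps, with a hidden factor polynomial in $\kappa$ and $L_GR^2$. Inserting our bound on $\rho$ replaces their factor $e^{32L_GR^2}$ by $e^{18\Lambda}$. The next theorem shows that no choice of friction, step size or extended dynamics in (2) does essentially better.

**Theorem 2.** Assume (H) and $0<\epsilon\le1/8$. If a Langevin method (2) converges to accuracy $\epsilon$ in $K$ steps, then
$$K\ge e^{c\Lambda}\sqrt{d/\epsilon}.$$

The proof has two parts. Accuracy on a Gaussian target forces the method to move slowly. A slowly moving chain then gets few independent attempts at the barrier in (6).

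### 4.1 Discretization error

Consider one coordinate with potential $a\theta^2/2$. We index iterates by $k$ in place of $kh$. One step of (2) has the form $x_{k+1}=Ax_k+\zeta_k$ on $\mathbb R^{1+p}$, with independent $\zeta_k\sim\mathcal N(0,\Sigma)$. For $y=(v,w)\in\mathbb R\times\mathbb R^p$, let $\|y\|_a^2=v^2+a\|w\|^2$. This is $a$ times the equilibrium variance of $\langle y,x\rangle$.

**Lemma 4.** Let $A^{\mathrm T}y=(v',w')$. Then
$$\|A^{\mathrm T}y\|_a^2+a\langle y,\Sigma y\rangle=\|y\|_a^2+(v-v')^2. \tag{7}$$
Moreover, there is a vector $g$, independent of $y$, such that $hv=\langle g,y-A^{\mathrm T}y\rangle$.

For the exact dynamics the last term of (7) would be absent. Freezing the gradient thus always adds variance, by an amount with the same form for all $D$, $Q$ and $h$. Summing this identity relates bias to speed.

**Proposition 5.** Let $0<a\le L_G$ and $0<\eta\le1$. Suppose that $a\operatorname{Var}\theta_k\le1+\eta$ for all large $k$. Then for all $k\ge0$ and $n\ge1$,
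$$a\operatorname{Var}\theta_k\le4,\qquad a\operatorname{Var}(\theta_{k+n}-\theta_k)\le14\sqrt{n\eta}.$$

Appendix C contains the proofs of both statements.

### 4.2 Crossing the barrier

Take $a,s,\ell$ from Section 3.3. The potential $a\|\theta\|^2/2$ lies in $\mathcal U$. On it, the $k$-th iterate has law $\mathcal N(0,\nu_k\mathrm I/a)$ for some $\nu_k$. For $k\ge K$, accuracy gives $\frac d2(\nu_k-1-\ln\nu_k)\le\epsilon$. Since $\nu-1-\ln\nu\ge(\nu-1)^2/(2\nu)$ for $\nu\ge1$, we get first $\nu_k\le2$ and then
$$\nu_k\le1+\eta,\qquad \eta=\sqrt{8\epsilon/d}\le1.$$

Now take $d'=1$ and $u=e_1$ in (6), and run the method on $U_0$. Let $X_k$ be $\sqrt a$ times the first coordinate of $\theta_k$. This coordinate evolves exactly as it did on the isotropic target. So $(X_k)$ is a centered Gaussian process to which Proposition 5 applies.

On a block of $\lceil1/\eta\rceil$ consecutive indices, its canonical metric has diameter at most $4$ and covering numbers at most $1+Ct^{-4}$ at scale $t$. Dudley's entropy bound [17] shows that the expected maximum over the block is at most a universal constant, hence at most $s/2$. Gaussian concentration [17] and a union bound over blocks give
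$$\mathbb P\Big(\max_{k\le K}X_k>s\Big)\le(1+K\eta)\,e^{-s^2/32}. \tag{8}$$

Run the method on $U_u$ with the same randomness. Outside the event in (8), the two runs coincide through step $K$ and avoid $\Gamma_u$. But Lemma 3 and Pinsker's inequality force the run on $U_u$ to lie in $\Gamma_u$ at step $K$ with probability at least $0.9-0.25>1/2$. Hence $1+K\eta\ge\frac12e^{s^2/32}$. Since $s^2=\delta^2\Lambda$ is large, Theorem 2 follows. ∎

## 5 Query Complexity of the Locally Nonconvex Class

We now allow arbitrary algorithms.

**Theorem 3.** Assume $mR^2\le d$.

(i) We have $N\le Cd^2\kappa^3(1+\Lambda/d)^{Cd}$. Under (H), we also have $N+1\ge\frac12(1+\Lambda/d)^{cd}$.

(ii) If $t=d_*/d$ exceeds a universal constant, then
$$\Big(\frac{ct}{\ln t}\Big)^{d/2}\le N\le(Ct)^{d/2}\ln(e\kappa).$$

Since $1+\Lambda/d\le(1+d_*/d)^{3/2}$, part (i) gives $N\le Cd^2\kappa^3e^{Cd_*}$. Part (ii) gives $N\ge e^{cd_*}$ when $d$ is a small constant multiple of $d_*$. So if $d_*\ge C\max\{1,mR^2\}$, the best exponent that holds uniformly over $d\ge mR^2$ has order $\min\{L_G,L_H^{2/3}\}R^2$.

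As a first example, let $m=R=1$ and $L_G=L_H^2$. The table gives the order of the logarithm of the cost at constant accuracy, up to an additive $\mathcal O(\ln(dL_H))$.

| Dimension | Best Langevin method | Best algorithm |
|---|---|---|
| $d\le L_H^{2/3}$ | $L_H/\sqrt d$ | $d\ln(1+L_H^{2/3}/d)$ |
| $L_H^{2/3}\le d\le L_H^2$ | $L_H/\sqrt d$ | $L_H/\sqrt d$ |
| $d\ge L_H^2$ | $\mathcal O(1)$ | $\mathcal O(1)$ |

As a second example, take the well-conditioned scaling $m=1$, $L_G=C_0$, $R=\sqrt d$, with $d$ large. If $L_H\le\frac13d^{-1/4}$, every target is strongly log-concave. If $C_0d^{-1/4}\le L_H\le1$, then $\ln N\asymp L_H^2d$. Changing $L_H$ by a constant factor thus moves the complexity from polynomial to $e^{\Theta(\sqrt d)}$.

### 5.1 Lower bounds

We use the hidden-well argument of [10, 11, 12].

**Lemma 6.** Let $U_0\in\mathcal U$, and let $U_\omega\in\mathcal U$ be random. Suppose that $U_\omega$ and $U_0$ have the same values and gradients outside a set $\Gamma_\omega$ with $\mathbf p^*_\omega(\Gamma_\omega)\ge0.9$. Suppose also that each fixed point lies in $\Gamma_\omega$ with probability at most $\beta$. Then $N+1\ge1/(2\beta)$.

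**Proof.** Run the algorithm on $U_0$. With probability at least $1-(N+1)\beta$, its queries and output all avoid $\Gamma_\omega$, and then its run on $U_\omega$ is identical. Correctness requires $(N+1)\beta\ge0.9-0.25$. ∎

*The lower bound in (ii).* Let $b^2=C_1\ln t/t$ with $C_1$ large, and let $H=d\ln(50/b)$. For large $t$, the radius $b$ is small and $H\le d\ln t$. Choose a maximal $2b$-separated subset of $\mathbb B(0,1/2)$ that contains the origin. It has at least $(4b)^{-d}$ points. For each nonzero point $z$ in it, put
$$U_z(\theta)=\frac d2\|\theta\|^2-H\chi\Big(\frac{\|\theta-z\|^2}{b^2}\Big). \tag{9}$$

The perturbations live in disjoint open balls $\Gamma_z$ of radius $b$, inside the unit ball and away from the origin. As $m\le d$, Assumptions A1 and A3 hold. The Hessian has norm at most $d+CH/b^2\le d_*\le L_G$. Its Frobenius Lipschitz constant is at most $C\sqrt d\,H/b^3\le d_*^{3/2}\le L_H$. So $U_z\in\mathcal U$.

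The Gaussian $\mathcal N(0,\mathrm I/d)$ gives $\mathbb B(z,b/2)$ mass at least $(b/5)^d$. Since $e^H(b/5)^d\ge10$, we have $\mathbf p_z^*(\Gamma_z)\ge0.9$. Apply Lemma 6 with base potential $\frac d2\|\theta\|^2$ and uniform $z$. It gives $N+1\ge\frac12((4b)^{-d}-1)$, which proves the claim.

*The lower bound in (i).* Use (6) with $d'=\min\{d,\lfloor a/100\rfloor\}$ and a uniformly random unit vector $u$. By the standard spherical cap bound [18, Lemma 2.2], a fixed point lies in $\Gamma_u$ with probability at most $e^{-d'\ell^2/2}$.

If $d'=d$, then $a>m$, so $\ell^2=\delta$. Otherwise $d'\ell^2\ge a\ell^2/200=\delta^2\Lambda/200$. Lemmas 3 and 6 therefore give
$$N+1\ge\tfrac12e^{c\min\{d,\Lambda\}}.$$
This proves the claim when $\Lambda/d$ is at most a large constant. For larger $\Lambda/d$, apply (ii) and use
$$\frac{d_*}d=\min\Big\{\frac{L_G}d,\Big(\frac\lambda d\Big)^{2/3}\Big\}\ge\Big(\frac\Lambda d\Big)^{2/3}. \tag{10}$$

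### 5.2 A matching algorithm

The sampler learns $U$ near the ball and uses convexity elsewhere. Suppose $d_*=L_H^{2/3}$. On a ball of radius $\sqrt{d/d_*}$, a second-order Taylor expansion can be wrong by order $d^{3/2}$, which is too much for rejection sampling. A second use of (3) reduces the error to order $d$.

**Lemma 7.** If $m\le d$, then with $(C(1+d_*/d))^{d/2}\ln(e\kappa)$ queries one can construct a function $\widehat U$ such that, with probability at least $7/8$, $|\widehat U-U|\le3d$ throughout $\mathbb B(0,2)$.

Let $u_1,\dots,u_J$ be a $1/2$-net of the unit sphere, with $J\le5^d$. Define
$$P_0=\{\theta:\max_i\langle u_i,\theta\rangle<1\},\qquad P_j=\{\theta:\langle u_j,\theta\rangle=\max_i\langle u_i,\theta\rangle\ge1\}\quad(1\le j\le J).$$
These sets partition $\mathbb R^d$ up to null sets, and $P_0\subset\mathbb B(0,2)$. For $j\ge1$, the cell $P_j$ is convex and avoids the open unit ball, so $U$ is $m$-strongly convex on it. On these cells we use a multivariate form of adaptive rejection sampling [19].

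> **Algorithm 1**
>
> 1. Construct $\widehat U$ by Lemma 7, and set $\Phi=\widehat U-3d$ on $P_0$.
> 2. For $j\ge1$, find $z_j\in P_j$ with $U(z_j)\le\min_{P_j}U+1$. Set $\Phi(\theta)=U(z_j)-2+\frac m4\|\theta-z_j\|^2$ on $P_j$.
> 3. Draw $\theta$ with density proportional to $e^{-\Phi}$ and query it. Return it with probability $\min\{1,e^{\Phi(\theta)-U(\theta)}\}$.
> 4. If $\theta$ is rejected and lies in $P_j$ with $j\ge1$, replace $\Phi$ on $P_j$ by its maximum with the tangent plane of $U$ at $\theta$. Go to step 3.

**Lemma 8.** Let $m\le d$. Step 2 takes at most $C^d\ln(e\kappa)$ queries. If step 1 succeeds, the output has law $\mathbf p^*$ and the expected number of rounds is at most $C^d\ln(e\kappa)$.

Lemmas 7 and 8 are proved in Appendix D. Stop the algorithm after eight times this bound on the number of rounds. The total variation error is then at most $1/8+1/8$, so
$$N\le\big(C(1+d_*/d)\big)^{d/2}\ln(e\kappa). \tag{11}$$
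This proves (ii). If $\Lambda\ge d$, then $\lambda\ge d\ge m$, so $\Lambda=\min\{L_G,\lambda\}$. The identity in (10) gives $d_*\le\Lambda$, and (11) proves the upper bound in (i).

If $\Lambda\le d$, we use the overdamped algorithm. By [20, Theorem 1], for $h\le\rho/(4L_G^2)$ its iterates satisfy
$$\mathrm{KL}(\mathbf p_k\|\mathbf p^*)\le e^{-\rho hk}\,\mathrm{KL}(\mathbf p_0\|\mathbf p^*)+8hdL_G^2/\rho.$$
For $\mathbf p_0=\mathcal N(0,\mathrm I/L_G)$, the log-Sobolev inequality gives $\mathrm{KL}(\mathbf p_0\|\mathbf p^*)\le2L_Gd/\rho$. So $Cd^2(L_G/\rho)^3$ steps reach accuracy $1/8$. By Theorem 1 this is at most $Cd^2\kappa^3e^{27\Lambda}$. Finally, $e^\Lambda\le(1+\Lambda/d)^{2d}$ when $\Lambda\le d$. This completes the proof of Theorem 3. ∎

## 6 Discussion

The Frobenius condition enters [1] as a technical assumption, but it controls how nonconvex a target can be. With $m$, $L_H$ and $R$ fixed, the locally nonconvex class becomes a strongly convex class as $d$ grows. In the regime (H), the bound of [1] improves to $e^{\Theta(\Lambda)}\sqrt{d/\epsilon}$, and the richer dynamics (2) take it no further.

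Both A1 and the choice of norm matter. With $b$ a small constant, the Hessians of the potentials (9) are $\mathcal O(d)$-Lipschitz in the spectral norm. Under that weaker condition, the lower bound $e^{cd}$ therefore persists up to $d\asymp\min\{L_GR^2,L_HR^3\}$, rather than only up to $d_*$. Theorem 1 also fails under the two-point condition of [3, 4], which admits a fixed double well times a Gaussian in every dimension.

Several questions remain. Apart from Theorem 3(ii), exponents are determined only up to constant factors. Theorem 3 does not treat $mR^2>d$, and it counts queries rather than arithmetic operations. The factor $\sqrt{d/\epsilon}$ in Theorem 2 is specific to freezing the gradient, and other discretizations can reduce it [9]. By contrast, under (H) with $\max\{\Lambda,mR^2\}\le d$, the factor $e^{c\Lambda}$ applies to every algorithm.

## A Approximation by a Convex Potential

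**Proof of Lemma 2.** First suppose that $\Lambda=\lambda^2/m$. Define
$$V(\vartheta)=\sup_\theta\Big\{U(\theta)+\langle\nabla U(\theta),\vartheta-\theta\rangle+\frac m4\|\vartheta-\theta\|^2\Big\}.$$
This function is $m/2$-strongly convex, and $V\ge U$. By (5), $V-U\le\sup_{t\ge0}(2\lambda t-mt^2/4)=4\Lambda$.

Otherwise $\Lambda=\min\{L_GR^2,\lambda R\}$. Let $T_\theta$ be the tangent plane of $W$ at $\theta$. By (5) and the bound $\nabla^2W\succeq-2L_G\mathrm I$,
$$T_\theta(\vartheta)\le W(\vartheta)+4\Lambda\qquad\text{for }\theta,\vartheta\in\mathbb B(0,R). \tag{12}$$

For $\theta,\vartheta\in\Omega$, the point $\theta+t(\vartheta-\theta)$ lies in $\Omega$ for small $t>0$. Applying A1 and letting $t\to0$ gives $T_\theta(\vartheta)\le W(\vartheta)$. So the convex function $V_0=\sup_{\theta\in\Omega}T_\theta$ equals $W$ on $\Omega$. It is therefore finite and continuous on $\mathbb R^d$.

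Let $\theta\in\Omega$ and $\vartheta\in\mathbb B(0,R)$, and let $z$ be the first point of the ball on the segment from $\theta$ to $\vartheta$. Since $W$ is convex on $[\theta,z]$, we have $T_\theta(\vartheta)\le T_z(\vartheta)$. By (12), $V_0\le W+4\Lambda$ on the ball.

Next let $V_1=\sup_{\|\theta\|\le R}T_\theta-5\Lambda$. It is convex, and $W-5\Lambda\le V_1\le W-\Lambda$ on the ball. In particular, $V_1<V_0$ near the boundary sphere. Define $V_2=\max\{V_0,V_1\}$ on the ball and $V_2=V_0$ outside it. This function is locally convex, hence convex, and $-5\Lambda\le V_2-W\le4\Lambda$. Take $V=V_2+\frac m2\|\cdot\|^2$. ∎

## B Properties of the Extremal Family

**Proof of Lemma 3.** By (H), $m\le a\le\max\{1/C_0,\delta\}L_G$, so $U_0\in\mathcal U$. The perturbation vanishes on $\Omega$ and near the origin, so $U_u$ satisfies A1 and A3.

For $F(\theta)=\psi(\langle u,\theta\rangle/\ell)\chi(\|\theta\|^2)$, we have
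$$\nabla^2F=\ell^{-2}\psi''\chi\,uu^{\mathrm T}+2\ell^{-1}\psi'\chi'\,(u\theta^{\mathrm T}+\theta u^{\mathrm T})+4\psi\chi''\,\theta\theta^{\mathrm T}+2\psi\chi'\,\mathrm I.$$
Thus $\|\nabla^2F\|\le C\ell^{-2}$. Since $s^2=a\ell^2$, this gives $\|\nabla^2U_u\|\le L_G/2+Ca\le L_G$.

Differentiate $\nabla^2F$ in a unit direction. The result is a bounded number of rank-one matrices of norm at most $C\ell^{-3}$, plus a multiple of $\mathrm I$ with coefficient at most $C\ell^{-1}$. Hence the Frobenius Lipschitz constant of $\nabla^2U_u$ is at most
$$C\big(a\ell\sqrt d+a/\ell\big). \tag{13}$$
For the first term, $a\Lambda\le\max\{m\Lambda,\Lambda^2\}\le\lambda^2$, so $a\ell\sqrt d=\delta\sqrt{a\Lambda d}\le\delta L_H$. The second term equals $a^{3/2}/(\delta\sqrt\Lambda)$, and there are three cases.

- If $a=\delta\Lambda$, it equals $\sqrt\delta\,\Lambda\le\sqrt\delta\,L_H$.
- If $a=m\le\Lambda$, it is at most $m/\delta\le L_H/(\delta C_0)$.
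- If $a=m>\Lambda$, then $\lambda<m$ and $\Lambda=\lambda^2/m$. The term equals $m^2\sqrt d/(\delta L_H)\le L_H/(\delta C_0^2)$.

Choosing $\delta$ small and then $C_0$ large makes (13) at most $L_H$. So A2 holds.

It remains to bound the mass of the cap. Under $\mathbf p_0^*$, the component $\theta^\perp$ orthogonal to $u$ is independent of $\langle u,\theta\rangle$, and $\mathbb E\|\theta^\perp\|^2\le d'/a+2d/L_G\le1/8$. For $s\ge3$, the set
$$\{2\ell\le\langle u,\theta\rangle\le3\ell,\ \|\theta^\perp\|^2\le1/4\}$$
therefore has $\mathbf p^*_0$-mass at least $\frac12e^{-9s^2/2}$. For $\delta\le1/36$, it lies in $\Gamma_u$ and $F=1$ on it. Hence the odds of $\Gamma_u$ under $\mathbf p_u^*$ are at least $\frac12e^{s^2/2}\ge9$. ∎

## C Langevin Methods on a Quadratic Potential

**Proof of Lemma 4.** Let $y_\tau=(v,w_\tau)$, where $\dot w_\tau=(G^{\mathrm T}y_\tau)_r$ on $[0,h]$ and $w_h=w$. The subscripts $\theta$ and $r$ denote the two blocks. By (2),
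$$\mathrm d\langle y_\tau,x_\tau\rangle=-a\theta_0\,(G^{\mathrm T}y_\tau)_\theta\,\mathrm d\tau+\langle y_\tau,\sqrt{2D}\,\mathrm dB_\tau\rangle.$$
Compare this with $\langle y,x_h\rangle=\langle A^{\mathrm T}y,x_0\rangle+\langle y,\zeta_0\rangle$. We obtain $w'=w_0$ and
$$G^{\mathrm T}\int_0^hy_\tau\,\mathrm d\tau=\Big(\frac{v-v'}a,\ w-w'\Big). \tag{14}$$
The first component of $\int_0^hy_\tau\,\mathrm d\tau$ is $hv$. Since $G$ is invertible, (14) gives the second claim. By the Itô isometry and the skew-symmetry of $Q$,
$$\langle y,\Sigma y\rangle=2\int_0^h\langle y_\tau,G^{\mathrm T}y_\tau\rangle\,\mathrm d\tau=\frac{2v(v-v')}a+\|w\|^2-\|w'\|^2.$$
This rearranges to (7). ∎

**Proof of Proposition 5.** Let $y_0=(1,0)$ and $y_n=(A^{\mathrm T})^ny_0=(v_n,w_n)$. Put $S_n=\sum_{j<n}(v_{j+1}-v_j)^2$. Then $\theta_{k+n}=\langle y_n,x_k\rangle+\zeta_{k,n}$, where $\zeta_{k,n}$ is independent of $x_k$. Summing (7) gives
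$$\|y_n\|_a^2+a\operatorname{Var}\zeta_{k,n}=1+S_n. \tag{15}$$

We first show that $S_\infty\le\eta$. Since $\sigma^2\ge1$, identity (15) gives
$$a\operatorname{Var}\theta_n\ge\max\Big\{\frac a{L_G}v_n^2,\ 1+S_n-v_n^2\Big\}.$$
So $(v_n)$ is bounded, and $S_n\le\eta+v_n^2$ for large $n$. It follows that $S_\infty<\infty$ and $v_{n+1}-v_n\to0$. By (15), $(y_n)$ is bounded.

By Lemma 4, the sums $h\sum_{j<n}v_j=\langle g,y_0-y_n\rangle$ are also bounded. If $\liminf|v_n|$ were positive, $v_n$ would eventually have constant sign and these sums would diverge. Hence $\liminf|v_n|=0$, and $S_\infty\le\eta$.

Now suppose the chain starts from $\mathcal N(0,\operatorname{diag}(1/a,\mathrm I))$. Summing (7) shows that $a\operatorname{Var}\langle y,x_k\rangle$ equals $\|y\|_a^2$ plus the sum of the squared increments of the first component of $(A^{\mathrm T})^jy$, for $0\le j\le k$.

For $y=y_0$, this gives $a\operatorname{Var}\theta_k\le1+\eta\le2$. For $y=y_n-y_0$, the first component is $v_{n+j}-v_j$, and its squared increments sum to at most $4\eta$. Using (15),
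$$a\operatorname{Var}(\theta_{k+n}-\theta_k)\le\|y_n-y_0\|_a^2+4\eta+1+S_n-\|y_n\|_a^2\le2(1-v_n)+5\eta.$$
By the Cauchy–Schwarz inequality, $|1-v_n|\le\sqrt{n\eta}$. The right side is thus at most $7\sqrt{n\eta}$.

The actual initial covariance is at most twice the one just used. So the actual variances are at most twice these bounds. ∎

## D Analysis of Algorithm 1

**Proof of Lemma 7.** Let $b=\min\{1,\sqrt{d/d_*}\}$, and cover $\mathbb B(0,2)$ by $M\le(5/b)^d$ balls $\mathbb B(z,b)$. We approximate $U$ on each ball separately. If $d_*=L_G$, the tangent plane at $z$ has error at most $L_Gb^2/2\le d$, and we are done.

Otherwise $L_Hb^3\le d^{3/2}$. By A2, finite differences of $d+1$ gradients determine $\nabla^2U(z)$ to any prescribed accuracy. We can thus find a quadratic $q$ such that $F=U-q$ satisfies
$$|F|\le2d^{3/2},\qquad|\Delta F|\le3d^2/b^2\qquad\text{on }\mathbb B(z,2b).$$
Let $Y$ be uniform on $\mathbb B(z,2b)$. By (3), for every $\theta\in\mathbb B(z,b)$, the value $F(\theta)$ is within $3d/2$ of
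$$\operatorname*{avg}_{\mathbb B(\theta,b)}F=2^d\,\mathbb E\big[F(Y)\mathbf 1\{Y\in\mathbb B(\theta,b)\}\big].$$

Estimate all these expectations from the same $n$ independent copies of $Y$. Euclidean balls have VC dimension $d+1$. By the uniform deviation bound for VC classes and the contraction principle [17], with probability at least $1-1/(8M)$ all the errors are at most
$$C\sup|F|\sqrt{(d+\ln(8M))/n}.$$
Taking $n=\lceil C4^dd(d+\ln(8M))\rceil$ makes this at most $2^{-d}d$. Adding $q$ to the estimated average then approximates $U$ within $3d$ on $\mathbb B(z,b)$.

A union bound over the $M$ balls gives success probability at least $7/8$. The number of queries is $M(n+d+1)\le(C/b)^d\ln(e/b)$. Finally, $b^{-2}\le1+d_*/d\le1+\kappa$, because $m\le d$. ∎

**Proof of Lemma 8.** *Cost of step 2.* The point $2u_j$ is interior to $P_j$, and $\|\nabla U(2u_j)\|\le2L_G$. By strong convexity, the minimizer over $P_j$ lies in $P_j\cap\mathbb B(2u_j,4\kappa)$. On this convex body, $|U|\le18\kappa^2L_G\le18\kappa^3d$. After $n$ queries, the center-of-gravity method has error at most $2(1-1/e)^{n/d}\sup|U|$ [21, Theorem 2.1]. So $Cd\ln(e\kappa d)$ queries per cell suffice.

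*Correctness.* For $\theta\in P_j$, strong convexity gives
$$U(z_j)-1\le U\Big(\frac{\theta+z_j}2\Big)\le\frac{U(\theta)+U(z_j)}2-\frac m8\|\theta-z_j\|^2.$$
Thus $\Phi\le U$ initially, and step 4 preserves this. Conditional on acceptance in any given round, the output therefore has law $\mathbf p^*$.

*Progress in one round.* Write $Z_\Phi=\int e^{-\Phi}$. Call a round *productive* if it ends in acceptance or multiplies $Z_\Phi$ by at most $1-\alpha$, where $\alpha=e^{-Cd}$. We claim that, given the past, each round is productive with probability at least $\alpha$.

Some cell carries at least a fraction $1/(J+1)$ of $Z_\Phi$. If it is $P_0$, the claim follows from $U-\Phi\le6d$ there. Suppose it is $P_j$ with $j\ge1$, where $\Phi$ is convex. Let
$$\Phi_*=\min_{P_j}\Phi,\qquad S=\{\theta\in P_j:\Phi(\theta)\le\Phi_*+d\}.$$
By convexity, the sublevel set in $P_j$ at height $\Phi_*+t$ has volume at most $\max\{1,(t/d)^d\}\operatorname{vol}S$. Integrating against $e^{-t}\,\mathrm dt$ gives $\int_{P_j}e^{-\Phi}\le2e^{-\Phi_*}\operatorname{vol}S$. So a subset of $S$ with relative volume $v$ carries at least a fraction $ve^{-d}/(2(J+1))$ of $Z_\Phi$.

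Let $\bar z$ be the centroid of $S$. With probability at least $e^{-Cd}$, the proposal has the form $\theta=(z+\bar z)/2$ with $z\in S$. There are then two cases.

- If $U(\theta)\le\Phi_*+d+1$, the proposal is accepted with probability at least $e^{-d-1}$.
- Otherwise, note that $\theta$ is the centroid of $(z+S)/2\subset S$. By Grünbaum's theorem [21, Lemma 2.2], a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of it. So the tangent plane at $\theta$ is at least $U(\theta)$ on a subset of $S$ with relative volume at least $2^{-d}/e$. On rejection, $\Phi$ rises by at least $1$ on this subset.

In both cases the claim follows.

*Number of rounds.* We always have $Z_\Phi\ge Z:=\int e^{-U}\ge e^{-\min U}(2\pi/L_G)^{d/2}$. Initially,
$$Z_\Phi/Z\le e^{6d}+Je^2(2\kappa)^{d/2}.$$
Hence there are at most $1+C\alpha^{-1}d\ln(e\kappa)$ productive rounds. The expected wait for each is at most $1/\alpha$, so the expected number of rounds is at most $C^d\ln(e\kappa)$. ∎
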